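# Characterizing the Models in Which Likelihood Projection Computes the Efficient Influence Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Carone and Luedtke (2015) compute an efficient influence function by contaminating a distribution, projecting it back onto the model by maximum likelihood, and differencing the target parameter. Their theorem, like that of Carone et al. (2019), places three conditions on the unknown efficient influence function along the projected path. We replace these by a condition on the model at a single distribution, and prove it necessary and sufficient for the method to be valid for every pathwise differentiable parameter. In particular, the method is valid for all such parameters once it is valid for the distribution function.

For convex models and products of convex models, we also prove a nonasymptotic error bound for arbitrary contaminations. With step size $\epsilon$, bandwidth $\lambda$ and dimension $d$, it recovers the known order $\epsilon\lambda^{-d}$, which we show to be sharp in general. It improves that order to $\epsilon\lambda^{-2}$ for Markov chains, and gives $\epsilon^{\beta/(\beta+d)}$, without any smoothing, for $\beta$-Hölder models. Finally, we establish the validity of the method for continuous bivariate right-censored data without discretization.

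## 1 Introduction

Suppose that we observe independent copies $O_1,\dots,O_n$ of a random vector $O\in\mathbb R^d$ whose distribution belongs to a model $\mathcal M$, and that we wish to estimate a parameter $\Psi:\mathcal M\to\mathbb R$. Fix $P\in\mathcal M$, which in applications is an initial estimate. Following van der Laan et al. (2015), henceforth VCL, we retain in $\mathcal M$ only the distributions $Q$ that have a density $q=dQ/dP$.

We write $Qf=\int f\,dQ$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and $L_0^2(P)$ is its mean zero subspace. Define
$$u(Q)=2(\sqrt q-1),\qquad K(Q)=K(q)=-P\log q=P(q-1-\log q).\tag{1}$$

A *path with score $s$* is a family $\{Q_t:0<t<t_0\}\subset\mathcal M$ such that $u(Q_t)/t\to s$ in $L^2(P)$ as $t\downarrow0$. We call it *tight* if also $K(Q_t)/t^2\to\|s\|^2/2$. This is the usual expansion of the Kullback–Leibler divergence. It holds, for instance, when $(q_t-1)/t$ converges uniformly to a bounded function.

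Fix a class of paths that includes every tight path, such as the class of all paths. Let the tangent space $T$ be the closed linear span of their scores, and let $\Pi$ be the orthogonal projection onto $T$. The parameter is *pathwise differentiable* at $P$ if, for some $D\in L_0^2(P)$, we have $\{\Psi(Q_t)-\Psi(P)\}/t\to\langle D,s\rangle$ along every path in the class. Its *efficient influence function* is $D^*=\Pi D$. This function determines the efficiency bound and the one-step estimator $\Psi(P)+n^{-1}\sum_iD^*(O_i)$ (Bickel et al., 1993).

Deriving $D^*$ by hand can be hard. For nonparametric models, Frangakis et al. (2015) proposed differencing $\Psi$ in the direction of a point mass at $o$. Luedtke et al. (2015) and Ichimura and Newey (2022) replaced the point mass by a kernel $\Delta_{\lambda,o}$ of bandwidth $\lambda$. VCL treated general models by taking the maximum likelihood projection $\tilde P_\epsilon$ of $P_\epsilon=(1-\epsilon)P+\epsilon\Delta_{\lambda,o}$ onto $\mathcal M$. Their Theorem 1 states that
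$$\frac{\Psi(\tilde P_\epsilon)-\Psi(P)}{\epsilon}\longrightarrow D^*(o)\tag{2}$$
as $\epsilon$ and $\lambda$ tend to zero, provided that $\Psi$ has an efficient influence function $D^*_\epsilon$ at $\tilde P_\epsilon$ and
$$P_\epsilon D^*_\epsilon=0,\qquad \Psi(\tilde P_\epsilon)-\Psi(P)+PD^*_\epsilon=o(\epsilon),\qquad(\Delta_{\lambda,o}-P)D^*_\epsilon\to D^*(o).$$
These conditions concern the object that one is trying to compute, and must be checked again for each parameter.

The closest subsequent result is that of Carone et al. (2019). It rests on conditions of the same kind and gives a finite-difference error of order $\epsilon\lambda^{-d}$ for the quotient in (2). Jordan et al. (2022) review that rate and refine the analysis for particular functionals in nonparametric models. Other approaches use automatic differentiation, either through a library of primitives (Luedtke, 2024) or within a parametric model (Agrawal et al., 2024).

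In this article we remove all three conditions. Theorem 1 characterizes the models in which the method works for every pathwise differentiable parameter. It requires no differentiability away from $P$, no second-order expansion, no boundedness or continuity of $D^*$, and no exact maximizer. Theorems 2 and 3 give explicit errors when the likelihood is a product of convex factors.

Our condition is a form of the set convergence of Mosco (1969), related to the regularity of Chernoff (1954) and Geyer (1994). Equivalences between this kind of convergence and differentiability of projections are known in Hilbert space for convex and prox-regular sets (Do, 1992; Christof and Wachsmuth, 2017), and we borrow from that variational approach. Here the set is arbitrary, the criterion is a log-likelihood, and the projection may be only approximate.

### 1.1 Organization of article

Section 2 describes the method. Section 3 proves the main theorem and two corollaries, and Section 4 gives the error bounds. Section 5 shows that the order $\epsilon\lambda^{-d}$ is attained, and Section 6 treats bivariate right-censored data. Section 7 discusses the scope of the results.

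## 2 Numerical method for calculation of the efficient influence function

### 2.1 Step I: Perturb the distribution

The kernels $\Delta_{\lambda,o}$ are probability distributions with bounded densities relative to $P$, such that for each $f\in L^2(P)$,
$$\lim_{\lambda\downarrow0}\Delta_{\lambda,o}f=f(o)\quad\text{for $P$-almost every }o.\tag{3}$$
One can always take $P$ conditioned on the closed ball of radius $\lambda$ about $o$. Then (3) is the Lebesgue–Besicovitch theorem (Evans and Gariepy, 1992, Section 1.7). To treat several observations at once, VCL also use finite mixtures $\Delta$ of kernels.

Let $\mathcal B$ be the set of bounded functions with mean zero under $P$. For $g\in\mathcal B$ and small $\epsilon>0$, put $dP_\epsilon=(1+\epsilon g)dP$. The choice $g=d\Delta/dP-1$ gives $P_\epsilon=(1-\epsilon)P+\epsilon\Delta$.

### 2.2 Step II: Choose the working model

One may replace $\mathcal M$ by a submodel with the same tangent space. VCL use this freedom to impose a uniform bound on the densities. Our main theorem does not need such a bound.

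### 2.3 Step III: Project onto the model

Define
$$L_{g,\epsilon}(Q)=P_\epsilon\log q,\qquad v_g(\epsilon)=\epsilon^{-2}\sup_{Q\in\mathcal M}L_{g,\epsilon}(Q).\tag{4}$$
We have $0\le v_g(\epsilon)\le\|g\|^2$, because $P\in\mathcal M$ and $P_\epsilon\log q\le P_\epsilon\log(1+\epsilon g)\le\epsilon^2\|g\|^2$.

A *projected path* for $g$ is any family $\tilde P_\epsilon\in\mathcal M$ that attains the supremum in (4) up to $o(\epsilon^2)$. Projected paths always exist.

### 2.4 Step IV: Difference the parameter

The method is valid for $\Psi$ along a projected path if
$$\lim_{\epsilon\downarrow0}\frac{\Psi(\tilde P_\epsilon)-\Psi(P)}{\epsilon}=\langle D^*,g\rangle.\tag{5}$$
For $g=d\Delta/dP-1$, the right side is $\Delta D^*$.

## 3 Main theorem characterizing validity of the method

We say that $\mathcal M$ is *regular at $P$* if it satisfies the following two conditions.

**(R1) Scores fill the tangent space:** The scores of tight paths are dense in $T$.

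**(R2) Weak limits stay in the tangent space:** If $t_n\downarrow0$, $Q_n\in\mathcal M$, $K(Q_n)=O(t_n^2)$, and $u(Q_n)/t_n$ converges weakly in $L^2(P)$, then the limit belongs to $T$.

We first give the argument and then collect its conclusions in Theorem 1. The plan is to show that regularity and validity are each equivalent to a quadratic expansion of the maximized log-likelihood.

### 3.1 Local behavior of the log-likelihood

Write $u=u(Q)$. We have $\log q\le u\le q-1$ and $q-1-u=u^2/4$. Together with (1), this gives
$$Pu=-\|u\|^2/4,\qquad \|u\|^2\le4K(Q),\qquad P|u-\log q|\le K(Q).$$
For bounded $f$ we also get $Qf-Pf=\langle f-Pf,u\rangle+O(\|u\|^2)$. Thus $Q\mapsto Qf$ is pathwise differentiable, with efficient influence function $\Pi(f-Pf)$. If $K(Q)<\infty$, then
$$\big|L_{g,\epsilon}(Q)-\epsilon\langle g,u\rangle+K(Q)\big|\le\epsilon\|g\|_\infty K(Q).\tag{6}$$
If $K(Q)=\infty$, then $L_{g,\epsilon}(Q)=-\infty$ whenever $\epsilon\|g\|_\infty<1$.

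**Lemma 1** *Suppose that $t_n\downarrow0$, $K(Q_n)=O(t_n^2)$, and $h_n=u(Q_n)/t_n$ converges weakly to $h$. Then $Ph=0$ and*
$$\liminf_n\Big\{K(Q_n)/t_n^2-\tfrac14\|h_n-h\|^2\Big\}\ge\tfrac12\|h\|^2.$$

**Proof:** First, $Ph_n=-t_n\|h_n\|^2/4\to0$. With $x_n=t_nh_n/2$, formula (1) becomes
$$K(Q_n)=\tfrac14t_n^2\|h_n\|^2+2P\{x_n-\log(1+x_n)\}.$$
For $b<1$, the inequality $\log z\le z-1$ at $z=(1+x)(1-b)$ gives
$$x-\log(1+x)\ge bx+b+\log(1-b).$$
Taking $b=t_nf/2$ with $f$ bounded, we obtain
$$K(Q_n)/t_n^2\ge\tfrac14\|h_n\|^2+\tfrac12\langle f,h_n\rangle-\tfrac14\|f\|^2+o(1).$$
Substitute $\|h_n\|^2=\|h_n-h\|^2+\|h\|^2+o(1)$, take the lower limit, and then let $f\to h$ in $L^2(P)$. □

Now let $\tilde P_\epsilon$ be a projected path for $g\in\mathcal B$, and put $h_\epsilon=u(\tilde P_\epsilon)/\epsilon$. Since $v_g\ge0$, inequality (6) yields
$$(1-\epsilon\|g\|_\infty)K(\tilde P_\epsilon)\le2\epsilon\|g\|K(\tilde P_\epsilon)^{1/2}+o(\epsilon^2).$$
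Consequently, in every model,
$$\limsup_{\epsilon\downarrow0}K(\tilde P_\epsilon)/\epsilon^2\le4\|g\|^2,\qquad\limsup_{\epsilon\downarrow0}\|h_\epsilon\|\le4\|g\|.\tag{7}$$
Applying (6) again,
$$v_g(\epsilon)=\langle g,h_\epsilon\rangle-K(\tilde P_\epsilon)/\epsilon^2+o(1).\tag{8}$$
Using $\tilde P_\epsilon$ as a candidate in the maximization for another $g'\in\mathcal B$ gives
$$v_{g'}(\epsilon)\ge v_g(\epsilon)+\langle g'-g,h_\epsilon\rangle+o(1).\tag{9}$$

### 3.2 Regularity is equivalent to a quadratic expansion

We claim that $\mathcal M$ is regular at $P$ if and only if, for every $g\in\mathcal B$,
$$\lim_{\epsilon\downarrow0}v_g(\epsilon)=\tfrac12\|\Pi g\|^2.\tag{10}$$
The right side is the supremum of $\langle g,s\rangle-\|s\|^2/2$ over $s\in T$.

Assume regularity. Evaluating (6) along a tight path with score $s$ shows that $\liminf v_g\ge\langle g,s\rangle-\|s\|^2/2$. By (R1), $\liminf v_g\ge\|\Pi g\|^2/2$.

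For the upper bound, take a sequence of step sizes along which $v_g$ tends to its upper limit. By (7), we may assume that $h_\epsilon$ converges weakly along it. By (R2), the limit $h$ is in $T$. Now (8) and Lemma 1 give
$$\limsup v_g\le\langle g,h\rangle-\tfrac12\|h\|^2\le\tfrac12\|\Pi g\|^2.$$

Conversely, assume (10) for all $g\in\mathcal B$, and take any projected path for $g$. For $f\in\mathcal B$ and $a\in\mathbb R$, inequality (9) with $g'=g+af$ gives
$$\limsup_{\epsilon\downarrow0}a\langle f,h_\epsilon\rangle\le a\langle f,\Pi g\rangle+\tfrac12a^2\|\Pi f\|^2.$$
Dividing by $|a|$ and letting $a\to0$ from each side shows that $\langle f,h_\epsilon\rangle\to\langle f,\Pi g\rangle$. The $h_\epsilon$ are bounded in norm and $Ph_\epsilon\to0$, so they converge weakly to $\Pi g$.

By (8) and (10), $K(\tilde P_\epsilon)/\epsilon^2\to\|\Pi g\|^2/2$. Lemma 1 then forces $\|h_\epsilon-\Pi g\|\to0$. We have shown that *every projected path is a tight path with score $\Pi g$*. Since $\Pi\mathcal B$ is dense in $T$, (R1) follows.

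To obtain (R2), let $h$ be a weak limit as in that condition, and let $c=\limsup K(Q_n)/t_n^2$. Use $Q_n$ as a candidate in (4) at $\epsilon=t_n$. By (6) and (10),
$$\langle g,h\rangle\le c+\tfrac12\|\Pi g\|^2.$$
This holds for $g\in\mathcal B$, and hence for all $g\in L_0^2(P)$. Taking $g=a(h-\Pi h)$ and letting $a\to\infty$ shows that $h\in T$. The claim is proved.

### 3.3 Validity for the distribution function implies the expansion

Let $g=d\Delta/dP-1$, where $\Delta$ is a finite mixture of kernels. Suppose that, along some projected path for $g$, (5) holds for all the parameters $Q\mapsto Q(O\le x)$, $x\in\mathbb R^d$.

Then $\langle f,h_\epsilon\rangle\to\langle f,\Pi g\rangle$ whenever $f$ is the centered indicator of a lower orthant. These functions span a dense subspace of $L_0^2(P)$, so (7) gives $\langle g,h_\epsilon\rangle\to\|\Pi g\|^2$.

We now compare two step sizes, as in the proof of Theorem 2.7 of Christof and Wachsmuth (2017). For $a>0$ we have $v_{ag}(\epsilon)=a^2v_g(a\epsilon)$. Hence (9) gives
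$$a^2v_g(a\epsilon)\ge v_g(\epsilon)+(a-1)\|\Pi g\|^2+o(1).$$
If $w$ is either the lower or the upper limit of $v_g$, it follows that $(a^2-1)w\ge(a-1)\|\Pi g\|^2$. Dividing by $a-1$ and letting $a\to1$ from each side yields $2w=\|\Pi g\|^2$. So (10) holds for $g$ and its positive multiples.

If this is true of every finite mixture, then (10) holds on the convex cone generated by the functions $d\Delta_{\lambda,o}/dP-1$. This cone is dense in $L_0^2(P)$. Otherwise, separation would give a nonzero $f\in L_0^2(P)$ with $\Delta_{\lambda,o}f\le0$ for all $\lambda$ and $o$. By (3), $f\le0$ almost everywhere, which is impossible.

Finally, (7) and (9), applied in both orders, show that
$$\limsup_{\epsilon\downarrow0}|v_g(\epsilon)-v_{g'}(\epsilon)|\le4\max(\|g\|,\|g'\|)\,\|g-g'\|.$$
Thus (10) extends from the cone to all of $\mathcal B$.

### 3.4 The resulting theorem

**Theorem 1** *For any model $\mathcal M$ that contains $P$ and is dominated by it, the following statements are equivalent.*

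**(a) Regularity:** *$\mathcal M$ satisfies (R1) and (R2).*

**(b) Differentiability of the projection:** *For every $g\in\mathcal B$, every projected path is a tight path with score $\Pi g$.*

**(c) Validity for all parameters:** *The limit (5) holds for every $g\in\mathcal B$, every projected path, and every $\Psi$ that is pathwise differentiable at $P$.*

**(d) Validity for the distribution function:** *Every finite mixture of kernels has a projected path along which (5) holds for all the parameters $Q\mapsto Q(O\le x)$.*

*Suppose that these statements hold, and let $\tilde P_{\epsilon,\lambda,o}$ be any projected path for the kernel $\Delta_{\lambda,o}$. Then every pathwise differentiable parameter satisfies*
$$D^*(o)=\lim_{\lambda\downarrow0}\lim_{\epsilon\downarrow0}\frac{\Psi(\tilde P_{\epsilon,\lambda,o})-\Psi(P)}{\epsilon}$$
*at each $o$ where $\Delta_{\lambda,o}D^*\to D^*(o)$, and therefore $P$-almost everywhere. At such a point the joint limit (2) holds whenever $\epsilon$ tends to zero sufficiently fast relative to $\lambda$.*

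**Proof:** Section 3.2 shows that (a) implies (b). Under (b), the definition of pathwise differentiability gives the limit $\langle D,\Pi g\rangle=\langle D^*,g\rangle$, which is (c). Statement (d) is a special case of (c). By Section 3.3, (d) implies (10), and hence (a).

The iterated limit follows from (c) and (3). For the joint limit, choose $\epsilon_0(\lambda)>0$ so that the quotient is within $\lambda$ of $\Delta_{\lambda,o}D^*$ for all $\epsilon\le\epsilon_0(\lambda)$. □

Statement (b) also justifies the targeted perturbation in Section 10 of VCL. If $g$ is a bounded gradient of $\Psi$, then $u(\tilde P_\epsilon)/\epsilon$ converges in $L^2(P)$ to the whole function $D^*$. The existence of a score for the projected path, which VCL assume, is here a conclusion.

No relation between $\epsilon$ and $\lambda$ works for all parameters at this level of generality. Take the nonparametric model, an atomless $P$, the ball kernels, and any sequence $(\epsilon_n,\lambda_n)\to0$. The corresponding contaminated distributions $Q_n$ satisfy $\|u(Q_n)\|/\epsilon_n\to\infty$, and we may pass to a subsequence on which they are distinct. Set $\Psi(Q_n)=\epsilon_n$, and $\Psi=0$ elsewhere. Then $D^*=0$, while every quotient equals one.

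### 3.5 Corollaries of Theorem 1

The first corollary says that (R2) can always be arranged in Step II.

**Corollary 1** *There is a submodel with tangent space $T$ on which the method is valid for all pathwise differentiable parameters if and only if $\mathcal M$ satisfies (R1).*

**Proof:** Necessity follows by applying Theorem 1 to the submodel. For sufficiency, take the submodel $\{P\}$ if $T=\{0\}$. Otherwise, choose tight paths $Q_{k,t}$, $k\ge1$, whose scores $s_k$ are nonzero and dense in $T$. Shorten the $k$th path so that
$$\|u(Q_{k,t})-ts_k\|\le t\|s_k\|/(k+1)$$
along all of it. Then $\|u(Q_{k,t})\|\ge t\|s_k\|/2$, and the distance from $u(Q_{k,t})$ to $T$ is at most $\|u(Q_{k,t})\|/k$.

The union of $\{P\}$ and these paths satisfies (R1). Any sequence on these paths with $K\to0$ has a subsequence on which either $k\to\infty$, or $k$ is fixed and $t\to0$. In both cases the distance from $u$ to $T$ is $o(\|u\|)$. This implies (R2). □

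In many models no such construction is needed. Call $\mathcal M$ *factorized* if its densities are the products $q_1\cdots q_J$ with $q_j\in\mathcal Q_j$. Here each $\mathcal Q_j$ is a convex set of nonnegative functions containing the constant 1, and every such product is required to have $P$-integral one.

The case $J=1$ consists of all convex models. Directed acyclic graph models are also factorized, with $q_j$ the ratio of the $j$th conditional density to that under $P$.

**Corollary 2** *Let $\mathcal M$ be factorized, with all factors bounded by a constant $M$. Let $\mathcal C$ be the closed convex cone generated by $\bigcup_j(\mathcal Q_j-1)$. Then (R2) holds, and the statements of Theorem 1 hold if and only if $\mathcal C$ is a linear space. This is so whenever $T$ is the closed span of scores $s$ for which $-s$ is also a score.*

**Proof:** For $a_j\ge0$, the densities $\prod_j\{1+ta_j(q_j-1)\}$ form a tight path with score $\sum_ja_j(q_j-1)$. These scores are dense in $\mathcal C$.

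Write a density of the model as $q=xy$, where $x$ is one factor. Since $Px=Py=P(xy)=1$,
$$P\{(x-1)^2y\}=\langle x-1,q-1\rangle.$$
On $\{q\ge1/2\}$ we have $y\ge1/(2M)$, while $P(q<1/2)\le4\|q-1\|^2$. Therefore
$$\|x-1\|^2\le2M\|x-1\|\,\|q-1\|+4M^2\|q-1\|^2.$$
It follows that $\|x-1\|\le4M\|q-1\|\le4M^{1+J/2}\|u(Q)\|$.

Suppose that $t_n\downarrow0$ and $u(Q_n)/t_n$ converges weakly to $h$. Then each factor satisfies $\|q_{n,j}-1\|=O(t_n)$. Expanding the product shows that $\sum_j(q_{n,j}-1)$ differs from $u(Q_n)$ by $O(t_n^2)$ in $L^1(P)$. Hence the norm-bounded sequence $\sum_j(q_{n,j}-1)/t_n\in\mathcal C$ also converges weakly to $h$. Closed convex sets are weakly closed, so $h\in\mathcal C$.

Thus all scores belong to $\mathcal C$, the space $T$ is the closed span of $\mathcal C$, and (R2) holds. Condition (R1) says that $\mathcal C=T$. The last assertion follows because $\mathcal C\cap(-\mathcal C)$ is a closed linear space. □

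So in a convex model with bounded densities and a tangent space generated by two-sided paths, all three hypotheses of VCL can be deleted from their iterated-limit result.

Neither regularity condition implies the other. Let $P$ be uniform on $[0,1]$. By Corollary 2, the nonincreasing densities bounded by 2 satisfy (R2) but not (R1). Next let $e_k(x)=\sqrt2\cos(2\pi kx)$, and consider $P$ together with the densities $1+t(e_1+e_{\lceil1/t\rceil})$, $0<t\le1/4$. The only score is zero, so (R1) holds. But $u/t$ converges weakly to $e_1$, so (R2) fails.

## 4 Nonasymptotic error bound for factorized models

Let $\mathcal M$ be factorized, with no bound on its factors. Let $P_\epsilon=(1-\epsilon)P+\epsilon\Delta$, where $0<\epsilon\le1/2$ and $\Delta$ is now *any* distribution on the sample space. We regard the factors as functions defined at every point, so that a point mass is allowed.

### 4.1 Bounding the error by the leverage

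Let $\tilde P_\epsilon$ have density $\prod_j\tilde q_j$, where $\tilde q_j\in\mathcal Q_j$ and, for some $\eta_j\ge0$,
$$P_\epsilon(q/\tilde q_j)\le1+\eta_j\quad\text{for all }q\in\mathcal Q_j.\tag{11}$$
This is the gradient criterion for convex likelihood maximization (Lindsay, 1983). A maximizer with finite log-likelihood satisfies it with $\eta_j=0$. Indeed, $t^{-1}P_\epsilon\log\{1+t(q/\tilde q_j-1)\}\le0$ for $0<t<1$, and monotone convergence applies as $t\downarrow0$.

With $\log_+=\max(\log,0)$, put
$$\ell_j=\Delta\log_+\tilde q_j,\qquad\ell=\sum_j\ell_j,\qquad\eta=\sum_j\eta_j.$$
We call $\ell$ the *leverage*. It measures how much the fit raises the likelihood where the contamination lies, and can be evaluated without knowing $D^*$. We may assume that it is finite.

Taking $q=1$ in (11) shows that $\tilde q_j>0$ almost surely under $P_\epsilon$. By Jensen's inequality, it also gives $P_\epsilon\log\tilde q_j\ge-\eta_j$. Hence
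$$K(\tilde q_j)\le2(\epsilon\ell_j+\eta_j).\tag{12}$$

Fix $j$ and a function $q\in\mathcal Q_j$ with $q\le2$. Write $x=\tilde q_j$, $y=\prod_{k\ne j}\tilde q_k$ and $\rho=1-\epsilon$. Since $P(qy)=1$, condition (11) says that $P(qy)+\eta_j-P_\epsilon(q/x)\ge0$. Adding this quantity to $(P_\epsilon-\tilde P_\epsilon)q$ gives
$$(P_\epsilon-\tilde P_\epsilon)q\le\eta_j+\epsilon\Delta\{q(1-1/x)\}+P\{q(\rho+y-xy-\rho/x)\}.$$

The middle term is at most $2\epsilon\ell_j$, because $1-1/x\le\log x$. Since $xy+\rho/x\ge2\sqrt{\rho y}$, the last term is at most $2P(\sqrt y-\sqrt\rho)^2$. Moreover, $Py=1$ and $2(1-\sqrt y)\le-\log y$, so
$$P(\sqrt y-\sqrt\rho)^2=(1-\sqrt\rho)^2+2\sqrt\rho\,(1-P\sqrt y)\le\epsilon^2+\sum_{k\ne j}K(\tilde q_k).$$
With (12), we conclude that
$$(P_\epsilon-\tilde P_\epsilon)q\le4(\epsilon\ell+\eta)+2\epsilon^2.\tag{13}$$

**Theorem 2** *Let $\mathcal M$ be factorized, and let $\tilde P_\epsilon$ satisfy (11). Assume the following.*

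**Linear paths at $P$:** *$D^*=\sum_jD_j$, where $1\pm D_j/a_j\in\mathcal Q_j$ for some $a_j>0$. Put $A=\sum_ja_j$.*

**Remainder at $P$:** *$|\Psi(Q)-\Psi(P)-QD^*|\le BK(Q)$ at $Q=\tilde P_\epsilon$.*

*Then*
$$\left|\frac{\Psi(\tilde P_\epsilon)-\Psi(P)}{\epsilon}-\Delta D^*\right|\le(4A+2B)\Big(\ell+\frac\eta\epsilon\Big)+2A\epsilon.$$

**Proof:** The functions $1\pm D_j/a_j$ take values in $[0,2]$, and $PD_j=0$. Apply (13) to both, multiply by $a_j$, and sum over $j$. This gives
$$|\epsilon\Delta D^*-\tilde P_\epsilon D^*|\le A\{4(\epsilon\ell+\eta)+2\epsilon^2\}.$$
By (12), the remainder is at most $2B(\epsilon\ell+\eta)$. □

Both assumptions involve the efficient influence function only at $P$. Conditions like the first occur in the efficiency theory of maximum likelihood in convex models (van de Geer, 2000). In a model defined by linear equality constraints, it says only that $D^*$ is bounded, which VCL assume throughout. The same is true in a directed acyclic graph model with unrestricted conditionals, where each $D_j$ is a difference of two conditional expectations of $D^*$.

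The second assumption follows from the sufficient conditions in Theorem 4 of VCL. Our remainder equals theirs plus $(\tilde P_\epsilon-P)(D^*_\epsilon-D^*)$. Their conditions bound both terms by a multiple of $\|d\tilde P_\epsilon/dP-1\|^2$, which is $O(K(\tilde P_\epsilon))$ for bounded densities.

### 4.2 Bounding the leverage

Suppose that, for some $0<\alpha<1$,
$$\Delta\log_+q\le\Lambda K(q)^\alpha\quad\text{for all }q\in\mathcal Q_j.\tag{14}$$
Condition (11) makes $K(\tilde q_j)$ finite, so $\ell_j$ is finite. If $\ell_j>\eta_j/\epsilon$, then (12) gives $\ell_j\le\Lambda(4\epsilon\ell_j)^\alpha$. Thus
$$\ell_j\le\max\big\{\eta_j/\epsilon,\ \Lambda^{1/(1-\alpha)}(4\epsilon)^{\alpha/(1-\alpha)}\big\}.\tag{15}$$
For simplicity, we state the consequences for exact solutions.

**Theorem 3** *Suppose that (11) holds with $\eta_j=0$.*

**(i) Smoothed contamination:** *Let the functions in $\mathcal Q_j$ depend only on a subvector of $O$, possibly all of $O$. Suppose that its law under $\Delta$ has a density of $L^2$ norm $r_j$ relative to its law under $P$. Then $\ell_j\le8\epsilon r_j^2$.*

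**(ii) Hölder factors:** *Let $|q(x)-q(x')|\le H|x-x'|^\beta$ for all $q\in\mathcal Q_j$, where $0<\beta\le1$. Suppose that, for some $c_0>0$ and $\Delta$-almost every $x$, each ball of radius $t\le1$ about $x$ has $P$-probability at least $c_0t^d$. Then $\ell_j\le c\,\epsilon^{\beta/(\beta+d)}$, where $c$ depends only on $H,\beta,c_0,d$.*

**(iii) No smoothing:** *Let $\Delta$ be the point mass at $o$. Suppose that $\limsup q_n(o)\le1$ whenever $q_n\in\mathcal Q_j$ and $K(q_n)\to0$. Then $\ell_j\to0$ as $\epsilon\downarrow0$.*

**Proof:** (i) We have $(\log_+q)^2\le2(q-1-\log q)$. By the Cauchy–Schwarz inequality, (14) holds with $\alpha=1/2$ and $\Lambda=\sqrt2\,r_j$.

(ii) Let $x$ satisfy the condition on balls, and suppose that $q(x)=1+b$ with $b>0$. Integrating over the unit ball about $x$ shows that $b\le H+1/c_0$. Also, $q\ge1+b/2$ on the ball of radius $\min\{1,(b/(2H))^{1/\beta}\}$. By (1), $K(q)\ge c'b^{2+d/\beta}$ for a constant $c'>0$. Since $\log_+q(x)\le b$, (14) holds with $\alpha=\beta/(2\beta+d)$.

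(iii) There is $k_0>0$ such that $q(o)\le2$ whenever $q\in\mathcal Q_j$ and $K(q)\le k_0$. Put $t=1-e^{-k_0}$. Every $q\in\mathcal Q_j$ has $K(1-t+tq)\le k_0$, and therefore $q(o)\le1+1/t$. So $\ell_j$ is bounded. Then (12) gives $K(\tilde q_j)\to0$, and the hypothesis gives $\ell_j\to0$. □

Consider a uniform product kernel, with the density of $P$ bounded below near $o$, and let the assumptions of Theorem 2 hold with fixed $A$ and $B$. Part (i) gives an error of order $\epsilon\lambda^{-d_*}$, where $d_*$ is the largest number of coordinates in one factor. For a Markov chain of $d$ real observations, $d_*=2$ whatever the length of the chain.

Part (ii) is uniform in the bandwidth and includes $\lambda=0$, where there is no smoothing bias. Part (iii) covers, for example, monotone densities when the density of $P$ is positive and continuous at the interior point $o$. In that case $K\to0$ implies convergence in $L^1$, and monotonicity then implies convergence at $o$.

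## 5 Example I: A conditional moment restriction

This example shows that the order $\epsilon\lambda^{-d}$ is attained by a linear parameter in a convex model.

Let $O=(X,Z)$. Under $P$, the components are independent and uniform on $[0,1]^d$ and $\{-2,-1,1,2\}$, so that $d$ now counts the continuous coordinates. The model is defined by $E_Q(Z\mid X)=0$, and
$$\Psi(Q)=Qf,\qquad f=1\{Z=1\}-1\{Z=-1\}.$$
The function $D^*=f-Z/5$ satisfies $QD^*=\Psi(Q)$ throughout the model, and $1\pm D^*$ are densities in the model. Hence $D^*$ is the efficient influence function, and Theorem 2 applies with $A=1$ and $B=0$.

Take $o=(x,2)$, so that $D^*(o)=-2/5$. Under $\Delta$, let $Z=2$ and let $X$ be uniform on a cube of side $\lambda$ in $[0,1]^d$ containing $x$. Put $\kappa=\epsilon/\{(1-\epsilon)\lambda^d\}$. On the cube, the conditional probabilities of $Z$ under $P_\epsilon$ are
$$w_z=\frac{1/4+\kappa1\{z=2\}}{1+\kappa}.$$

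The projection changes only these probabilities. It replaces them by $\pi_z=w_z/(1+\gamma z)$, where $\gamma\in(0,1/2)$ solves $\sum_zz\pi_z=0$. These numbers sum to one. They are optimal by Jensen's inequality, because $\sum_zw_z\pi'_z/\pi_z=1$ for every distribution $\pi'$ with mean zero. The equation for $\gamma$ is
$$4\kappa=\frac{\gamma(5-8\gamma^2)}{(1-\gamma^2)(1-2\gamma)}.$$

The cube has probability $\epsilon(1+\kappa)/\kappa$ under $P_\epsilon$. Therefore
$$\frac{\Psi(\tilde P_\epsilon)-\Psi(P)}{\epsilon}=-\frac{\gamma}{2\kappa(1-\gamma^2)}=-\frac25+\frac{4\gamma(5-4\gamma)}{5(5-8\gamma^2)}.$$
The ratio $(5-8\gamma^2)/(1-\gamma^2)$ lies in $[4,5]$, so $\gamma$ has the order of $\min(\kappa,1)$. The error thus lies between two positive constant multiples of $\min(\epsilon\lambda^{-d},1)$. In particular, *(2) holds if and only if $\epsilon\lambda^{-d}\to0$*.

VCL offer two rules of thumb for taking $\lambda=0$: continuity of $\Psi$ under uniform convergence of distribution functions, and consistency of the maximum likelihood estimator of $\Psi(P)$. Both criteria are met here, and both give the wrong answer.

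Continuity is immediate. For consistency, consider the estimator of Kiefer and Wolfowitz (1956) over all laws with $E(Z\mid X)=0$. At each observed $X_i$, it gives $Z_i$ the largest conditional probability compatible with mean zero. If $Z_i=\pm1$, it puts $2/3$ on $Z_i$ and $1/3$ on $-2Z_i$. If $Z_i=\pm2$, it puts $1/2$ on each of $\pm2$. The resulting estimate is $\frac23n^{-1}\sum_if(Z_i)$, which tends to $\Psi(P)=0$.

However, the same calculation for the point mass at $(x,2)$ gives a difference quotient of $0$ instead of $-2/5$. Theorems 2 and 3(iii) supply a sufficient condition to use in place of these rules.

## 6 Example II: Bivariate right-censored data

Let the survival times $X=(X_1,X_2)$ have law $F$ on $\mathcal R=[0,\tau_1]\times[0,\tau_2]$, with a Lebesgue density $f$ bounded above and away from zero. Let the nonnegative censoring times $C$ be independent of $X$, with an absolutely continuous law $G$. Put $\bar G(x)=G(C_1\ge x_1,C_2\ge x_2)$, and assume that $a_0=\bar G(\tau_1,\tau_2)>0$. We observe $\min(X_i,C_i)$ and $1\{X_i\le C_i\}$ for $i=1,2$. The parameter is the mean of a bounded function $\chi(X)$, such as a joint survival indicator.

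Let $Sh(o)=E\{h(X)\mid O=o\}$. This is the $f$-weighted average of $h$ over the point, segment or rectangle compatible with $o$. The information operator is $\mathcal Ih(x)=E\{Sh(O)\mid X=x\}$.

VCL prove validity of their method at a fixed discretization of this model. They identify invertibility of $\mathcal I$ in the supremum norm as the missing step for continuous distributions, and conjecture that it holds. We prove it under the assumptions above, which add to theirs an upper bound on $f$. The factorization in the proof is a standard device for partial integral operators (Appell et al., 2000).

**Lemma 2** *The operator $\mathcal I$ has a bounded inverse on the bounded Borel functions on $\mathcal R$, equipped with the supremum norm.*

**Proof:** Let $E_0$ be the event that both times are censored, and for $i=1,2$ let $E_i$ be the event that only $X_i$ is uncensored. Put $N_ih(x)=E\{1_{E_i}Sh(O)\mid X=x\}$. For example,
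$$N_1h(x)=\int1\{c_1\ge x_1,\,c_2<x_2\}\frac{\int_{c_2}^{\tau_2}h(x_1,z)f(x_1,z)\,dz}{\int_{c_2}^{\tau_2}f(x_1,z)\,dz}\,dG(c).$$
For $0\le s\le1$, set $\mathcal I_s=\bar G+s(N_0+N_1+N_2)$, so that $\mathcal I_1=\mathcal I$. All constants below are independent of $s$ and $h$.

Each $N_i$ is a contraction in the supremum norm. Also $F(hN_ih)=E\{1_{E_i}(Sh)^2\}\ge0$. For $i=1,2$, the same identity holds conditionally on each line $X_i=x_i$. Define
$$m_0h=\int_{\mathcal R}|h|,\qquad m_1h(x)=\int|h(x_1,z)|\,dz,\qquad m_2h(x)=\int|h(z,x_2)|\,dz.$$
Since $\bar G\ge a_0$, this positivity and the Cauchy–Schwarz inequality give, for a constant $b$,
$$m_0h\le b\|\mathcal I_sh\|_\infty,\qquad m_ih\le b\|(\bar G+sN_i)h\|_\infty\quad(i=1,2).\tag{16}$$

Let $\omega(\theta)=\sum_iG(\tau_i-\theta<C_i<\tau_i)$, which tends to zero as $\theta\downarrow0$. In the integral defining $N_i$, separate the censoring values that lie within $\theta$ below an endpoint. For the remaining values, the denominators are bounded away from zero. Thus
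$$|N_ih|\le b_\theta\,m_ih+\omega(\theta)\|h\|_\infty\quad(i=0,1,2).\tag{17}$$
Choosing $\omega(\theta)\le a_0/2$ and using (16), we find a constant $b'$ such that
$$\|h\|_\infty\le b'\|(\bar G+sN_i)h\|_\infty\quad(i=1,2).\tag{18}$$

Next, apply (17) twice and use $m_1m_2h=m_0h$. This gives
$$a_0|N_1\bar G^{-1}N_2h|\le b_\theta b_{\theta'}m_0h+\{b_\theta\tau_2\,\omega(\theta')+\omega(\theta)\}\|h\|_\infty.$$
Choose first $\theta$ and then $\theta'$ small. For every $\delta>0$, we obtain a constant $b''_\delta$ with
$$\|N_0h\|_\infty+\|N_1\bar G^{-1}N_2h\|_\infty\le b''_\delta\,m_0h+\delta\|h\|_\infty.\tag{19}$$

Now use the identity
$$(\bar G+sN_1)\bar G^{-1}(\bar G+sN_2)=\mathcal I_s-sN_0+s^2N_1\bar G^{-1}N_2.$$
Applying (18) twice, with $\bar G\le1$, and then (19) and (16), we get
$$\|h\|_\infty\le(b')^2\big\{(1+b\,b''_\delta)\|\mathcal I_sh\|_\infty+\delta\|h\|_\infty\big\}.$$
For small $\delta$, this bounds $\|h\|_\infty$ by a constant times $\|\mathcal I_sh\|_\infty$, uniformly in $s$.

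The method of continuity states that if a segment of bounded operators on a Banach space satisfies such a uniform bound, then one endpoint is onto if and only if the other is (Gilbarg and Trudinger, 2001, Theorem 5.2). Multiplication by $\bar G$ is onto, so $\mathcal I$ is onto as well. □

As in VCL, hold $G$ fixed. The working model consists of the densities $q=Sk$, where $k$ is Borel, $Fk=1$ and $0\le k\le M$ for some $M\ge2$.

Let the observed times of $o$ lie in the interior of $\mathcal R$. Let $\Delta_{\lambda,o}$ keep the censoring indicators of $o$ and spread its times uniformly over the square of half-width $\lambda$. A maximizer $\tilde P_\epsilon$ exists. Indeed, the set of functions $k$ is convex and weakly compact in $L^2(F)$, and the criterion is concave and, by Fatou's lemma, upper semicontinuous.

**Theorem 4** *Let $m(o)\in\{0,1,2\}$ be the number of uncensored coordinates of $o$. There is a constant $c_o$ such that, for all small $\lambda$ and all $0<\epsilon\le1/2$,*
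$$\left|\frac{\Psi(\tilde P_\epsilon)-\Psi(P)}{\epsilon}-\Delta_{\lambda,o}D^*\right|\le c_o\,\epsilon\lambda^{-m(o)}.$$
*For $P$-almost every $o$, (2) therefore holds whenever $\lambda\to0$ and $\epsilon\lambda^{-m(o)}\to0$.*

**Proof:** By Lemma 2, $h=\mathcal I^{-1}(\chi-F\chi)$ is bounded, and $Fh=F\mathcal Ih=0$. Put $D^*=Sh$. For $q=Sk$,
$$QD^*=F(k\,\mathcal Ih)=F(k\chi)-F\chi=\Psi(Q)-\Psi(P).$$
For $A>\|h\|_\infty$, the functions $1\pm D^*/A=S(1\pm h/A)$ belong to the model. So $D^*$ is the efficient influence function, and Theorem 2 applies with $B=0$.

It remains to bound the leverage. Define a distribution $\nu$ on $\mathcal R$ by $\nu\phi=\Delta_{\lambda,o}S\phi$. Each uncensored coordinate is spread over an interval of length $2\lambda$. Each censored coordinate is redistributed over an interval whose length is bounded below. The bounds on $f$ thus give $d\nu/dF\le c\lambda^{-m(o)}$.

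By Minkowski's inequality, $\sqrt{Sk}\le1+[S\{(\sqrt k-1)^2\}]^{1/2}$. Restricting to uncensored observations gives
$$K(q)\ge P(\sqrt q-1)^2\ge a_0F(\sqrt k-1)^2.$$
Since $\log q\le2(\sqrt q-1)$, we conclude that
$$\Delta_{\lambda,o}\log_+q\le2\{\nu(\sqrt k-1)^2\}^{1/2}\le2\{c\lambda^{-m(o)}K(q)/a_0\}^{1/2}.$$
Now (15) gives $\ell\le16c\,\epsilon\lambda^{-m(o)}/a_0$, which proves the bound. The last assertion follows from the Lebesgue differentiation theorem, applied separately to each censoring pattern. □

## 7 Discussion

Whether likelihood projection computes efficient influence functions is a property of the model at $P$. Once regularity has been established, each new parameter needs only to be pathwise differentiable there. If regularity fails, the method already fails for a value of the distribution function under some finite mixture of kernels. In factorized models, the finite-difference error is controlled by the leverage of the contamination, which can be much smaller than the dimension of the data suggests.

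These results have limits. The necessity in Theorem 1 concerns all parameters together, so an individual parameter may still be computed correctly in a model that is not regular. Corollary 1 proves that a suitable working model exists, but gives no algorithm for finding it. Our explicit rates require factorization and the two assumptions of Theorem 2. We have not treated the extensions in VCL to general loss functions and second-order influence functions.
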